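# Efficiency Bounds for Automatic Debiased Machine Learning with a Learned Bottleneck

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for a covariate representation that is sufficient for the outcome lowers the asymptotic variance of automatic debiased machine learning (AutoDML). In practice the representation must be learned, and it has been unclear how much of the gain remains when inference must be valid for the original parameter.

We find the exact asymptotic minimax risk when the outcome distribution depends on the covariates through a finite or a smooth finite-dimensional bottleneck, and the map into the bottleneck is known only to have been learned with $L^p$ error $n^{-\kappa}$. We assume atomless covariates, overlap, moment conditions and product rates for the other nuisance functions, and we exclude a discrete set of critical exponents. As learning slows down, the cost of learning is governed in turn by the Cramér–Rao, Bhattacharyya and Barankin bounds for a single observation. The usual semiparametric bound can therefore be unattainable although $\sqrt n$-inference remains possible. We construct an estimator that attains the new bound. For a tree with a known number of leaves, we also give a simple modification of AutoDML that approaches the bound for slow learning. Apart from nondegeneracy and the usual AutoDML conditions, it needs only consistency of the learned partition.

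## 1. Introduction

Many treatment and policy effects have the form $\psi=\mathbb E[m(X,\gamma)]$, where $\gamma$ is the regression of an outcome $Y$ on covariates $X$ and $m$ is linear in $\gamma$. AutoDML (Chernozhukov et al., 2022) estimates $\psi$ from estimates of $\gamma$ and of a Riesz representer $\alpha$. Its asymptotic variance, $V_{\rm full}$, is large when $\alpha$ is highly variable.

Waagepetersen et al. (2026) propose to fit the outcome with a trunk and a head separated by a narrow bottleneck $Z$, and then to adjust for $Z$ only. If $Z$ preserves the conditional mean and variance of $Y$, they show that adjusting for it gives the oracle variance

$$V_0=V_{\rm full}-\mathbb E\big[\mathrm{Var}(\alpha(X)\mid Z)\,\mathrm{Var}(Y\mid Z)\big]. \tag{1}$$

With a learned trunk, their limit theorem is centered at a random parameter. They show that it can be centered at $\psi$ if the information lost by the trunk is $o(n^{-1/2})$ in $L^2$, a rate that they establish only for variable selection. They ask when the representation error can be ignored, what the standard error should be otherwise, and whether trees could do better than neural networks.

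Behind these questions is a more basic one. If the trunk is learned at a given rate, how much of the gain in (1) can any estimator keep?

### 1.1 Novel Contributions

We answer this question for black-box trunks, about which nothing is known except an error bound, when the bottleneck carries the whole conditional distribution of the outcome. Under the regularity and rate conditions in Assumptions 1 and 2, Theorem 1 gives the limit of $n$ times the minimax mean-square error.

The answer is simplest when all covariates pass through the trunk. The limit is then

$$V_{\rm full}-\mathbb E\big[\mathrm{Var}(\alpha(X)\mid Z)\,\{\mathrm{Var}(Y\mid Z)-B(Z)\}\big], \tag{2}$$

where $B$ is a classical lower bound on the variance of an unbiased estimator of the mean, based on one draw from the head. The learning rate decides which classical bound appears.

| $L^2$ error $n^{-\kappa}$ of the trunk | $B$, finite bottleneck | $B$, smooth bottleneck |
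|---|---|---|
| $\kappa>1/2$ | $0$ | $0$ |
| $1/4<\kappa<1/2$ | $0$ | Cramér–Rao |
| $0<\kappa<1/4$ | Barankin | Barankin |

If the trunk of a smooth bottleneck has error $n^{-\kappa}$ in supremum norm, with $1/(2k+2)<\kappa<1/(2k)$, then $B$ is the Bhattacharyya bound of order $k$. All these bounds can be different (Example 1).

The result has three consequences.

- For smooth bottlenecks, the exponent $1/2$ required by Waagepetersen et al. cannot in general be lowered by any estimator without losing the oracle variance. For finite bottlenecks, the threshold is $1/4$.
- The usual tangent space calculation gives only the middle row of the table. Slower learning can raise the minimax variance while leaving the rate at $n^{-1/2}$.
- Part of the gain can survive arbitrarily slow learning of the trunk. Theorem 3 obtains it for trees with a known number of leaves, by keeping the full Riesz representer and denoising the outcome.

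Theorem 2 gives an estimator that attains the bound in every regime covered by Theorem 1, with uniformly valid Gaussian confidence intervals.

### 1.2 Relations to the Literature

Outcome-adapted estimators were also studied by Benkeser et al. (2020) and Christgau et al. (2025). Van der Laan et al. (2023) give general conditions under which learning a working model has a second-order effect, and prove efficiency for an oracle projection parameter. Aradillas Fernandez et al. (2026) give conditions under which a learned representation retains coverage and the ordinary semiparametric bound. Our lower bound applies to all estimators of the original parameter, including at rates where second-order terms are not negligible.

Treating a learner as a black box with an error guarantee is due to Balakrishnan et al. (2023). That paper, Jin and Syrgkanis (2024), Jin et al. (2025) and Gu et al. (2026) determine optimal rates. The benefit of a bottleneck lies in the constant, which is what we determine. Ritov and Bickel (1990) and Robins and Ritov (1997) showed that information bounds can be unattainable when nuisance functions are rough.

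Several of our tools are known. The variance bounds are those of Bhattacharyya (1946) and Barankin (1949). First-order theory for function-valued parameters is developed by Chamberlain (1992) and Farrell et al. (2020). Projecting out higher derivatives of the likelihood appears in Waterman and Lindsay (1996), and Bonhomme et al. (2024) use it to obtain higher-order orthogonality in the sense of Mackey et al. (2018). This is the closest antecedent of our estimator. Escanciano and Terschuur (2026) study the statistical cost of imposing second-order orthogonality. Likelihood ratios serve as scores in mixture models (Lindsay, 1983), and their orthogonal complement underlies functional differencing (Bonhomme, 2012). Our lower bound uses randomization on a fine partition and moment matching, as in Lepski et al. (1999) and Polyanskiy and Wu (2019).

What we add is that each of these projections, taken jointly with an unknown head, is exactly minimax among all estimators on an explicit range of learning rates.

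### 1.3 Organization of the Paper

Section 2 describes the model. Section 3 states the efficiency bound, and Section 4 gives an estimator that attains it. Section 5 treats trees, Section 6 contains examples, and Section 7 discusses limitations. The proofs are in Appendix A.

## 2. Setup

We observe $n$ i.i.d. copies of $(X,Y)$, where $Y$ is real and $X=(U,W)$. The variable $W\in\mathbb R^d$ is the input of the trunk. The variable $U$ takes finitely many values and goes directly to the head. A treatment indicator $U$ gives a shared trunk with one head for each arm. A constant $U$ means that all covariates, including any treatment, pass through the trunk.

Fix a reference distribution $P_0$. Expectations and norms refer to $P_0$ unless another distribution is indicated. Let $M$ be a bounded linear operator on $L^2(P_{0,X})$, and put

$$m(x,\nu)=(M\nu)(x),\qquad \psi(P)=\mathbb E_P[m(X,\gamma_P)],\qquad \gamma_P(x)=\mathbb E_P[Y\mid X=x].$$

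We write $\gamma=\gamma_{P_0}$. The Riesz representer $\alpha$ satisfies $\mathbb E[m(X,\nu)]=\mathbb E[\alpha(X)\nu(X)]$ for all $\nu$. With $\xi=\alpha(X)(Y-\gamma(X))$, the variance of AutoDML is

$$V_{\rm full}=\mathrm{Var}(m(X,\gamma))+\mathbb E[\xi^2].$$

### 2.1 Bottleneck Models

A *trunk* is a measurable map $h:\mathbb R^d\to\Theta$, where $\Theta\subset\mathbb R^q$. A *head* is a family of densities $f(y\mid u,\theta)$ with respect to a measure $\mu$, with means $\eta(u,\theta)$. Under $P_0$, the conditional density of $Y$ given $X$ is $f(\cdot\mid U,h_0(W))$. We put

$$H=h_0(W),\qquad Z=(U,H),\qquad L_\theta=\frac{f(Y\mid U,\theta)}{f(Y\mid U,H)}.$$

Thus $Y$ and $X$ are independent given $Z$. This is the outcome distribution sufficiency of Christgau et al. (2025), and it implies the conditions for (1).

**Assumption 1 (Regularity).** There are constants $c,C>0$ such that the following hold.

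1. The distribution of $W$ has no atoms, and $P_0(U=u\mid W)\ge c$ for all $u$.
2. The quantities $\|M\|$, $|\alpha|$, $\mathbb E[m(X,\gamma)^4]$ and $\sup_{u,\theta}\int y^4f(y\mid u,\theta)\,d\mu$ are at most $C$.
3. The bottleneck is *finite* or *smooth*. Finite means that $\Theta$ is a finite set. Smooth means that $\Theta$ is compact and convex, $H$ lies in its interior almost surely, and $f$ is infinitely differentiable in $\theta$.
4. The densities are positive. For every $b<\infty$ and every multi-index $j$, with only $j=0$ in the finite case,
$$\sup_{u,\theta,\theta'}\int\left|\frac{\partial^jf(y\mid u,\theta')}{f(y\mid u,\theta)}\right|^bf(y\mid u,\theta)\,d\mu(y)<\infty .$$

Condition 4 holds for Gaussian heads with a fixed variance and a smooth mean. It also holds for Bernoulli and Poisson heads whose means are smooth and stay away from the boundary.

### 2.2 Learned Bottlenecks

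Think of $P_0$ as a model fitted on an independent training sample. The truth has a bottleneck of the same type, but its trunk, head and covariate distribution may all differ from the fitted ones.

Fix an envelope $e(y)\ge1$ with $\sup_{u,\theta}\int e^bf\,d\mu<\infty$ for all $b$. Let $\varepsilon=n^{-\kappa}$ and $\delta=n^{-\lambda}$.

**Definition 1 (Black-box neighborhood).** The model $\mathcal P_n$ consists of the distributions $P$ with

$$\frac{dP}{dP_0}=(1+r(X))\,L_{h(W)}\,\big(1+g(U,h(W),Y)\big), \tag{3}$$

where:

- (a) $h$ is any trunk with $\|h(W)-h_0(W)\|_p\le\varepsilon$;
- (b) $\mathbb E[r(X)]=0$, $|r|\le1/2$ and $\|r\|_2\le\delta$;
- (c) $g\ge-1$, $\int g(u,\theta,y)f(y\mid u,\theta)\,d\mu(y)=0$, $|g|\le\delta e(y)$, and $g$ is Lipschitz in $\theta$ with constant $\delta e(y)$.

Under (3), the trunk is $h$ and the head is $(1+g)f$. The head is thus nonparametric.

**Assumption 2 (Rates).** We have $p\in[2,\infty]$, $\kappa>0$ and $\max(1/4,\,1/2-\kappa)<\lambda<1/2$. Moreover $p\kappa\ne1/2$. If the bottleneck is smooth and $p\kappa>1/2$, then $1/(2\kappa)$ is not an integer.

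The lower limit on $\lambda$ is the product rate condition $\delta(\delta+\varepsilon)=o(n^{-1/2})$. It is used only for upper bounds. The upper limit says that the head and the covariate distribution are not known to parametric accuracy.

## 3. Efficiency Bounds for Learned Representations

Let $\mathcal R=\{\varphi\in L^2(P_0):\mathbb E[\varphi\mid X]=0\}$. Define sets of functions of $(Z,Y)$ by

$$\mathcal S_0=\emptyset,\qquad \mathcal S_k=\{\partial^jL_\theta|_{\theta=H}:1\le|j|\le k\},\qquad \mathcal S_\infty=\{L_\theta-1:\theta\in\Theta\}.$$

For a finite bottleneck, only $k\in\{0,\infty\}$ is used.

**Definition 2 (Bound of order $k$).** Let $\mathcal T_k$ be the closed subspace of $\mathcal R$ generated by

- the elements of $\mathcal R$ that are functions of $(Z,Y)$, and
- the products $a(W)s$, with $a$ bounded and $s\in\mathcal S_k$.

With $\Pi_k$ the orthogonal projection onto $\mathcal T_k$, put

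$$V_k=\mathrm{Var}(m(X,\gamma))+\mathbb E[(\Pi_k\xi)^2].$$

Let $\alpha_h(Z)=\mathbb E[\alpha(X)\mid Z]$. Then $\Pi_0\xi=\alpha_h(Z)(Y-\gamma(X))$, so $V_0$ is the oracle variance (1). By Lemma A.1,

$$V_0\le V_1\le V_2\le\dots\le V_\infty\le V_{\rm full}.$$

The learning rate selects the order

$$k^*=\begin{cases}\infty&\text{if }p\kappa<1/2,\\ \lfloor1/(2\kappa)\rfloor&\text{if }p\kappa>1/2\text{ and the bottleneck is smooth},\\ 0&\text{if }p\kappa>1/2\text{ and the bottleneck is finite}.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\ \inf_{\tilde\psi}\ \sup_{P\in\mathcal P_n}n\,\mathbb E_P\big[(\tilde\psi-\psi(P))^2\big]=V_{k^*},$$

*where the infimum is over all estimators. Moreover, let $\ell\ge0$ be a bounded Lipschitz function that is nondecreasing in $|x|$. Then every sequence of estimators satisfies*

$$\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}\mathbb E_P\big[\ell(\sqrt n(\tilde\psi-\psi(P)))\big]\ge\int\ell\,d\mathcal N(0,V_{k^*}). \tag{4}$$

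In particular, if $V_{k^*}>0$, no interval $\tilde\psi\pm t/\sqrt n$ has uniform asymptotic coverage above $2\Phi(t/\sqrt{V_{k^*}})-1$. The lower bound also holds in any larger model, such as one in which the bottleneck is required to preserve only the conditional mean and variance.

The thresholds have a simple explanation. A trunk whose errors oscillate on a fine scale cannot be distinguished from one that makes an independent error for each observation. Its error budget can be spent in two ways. Errors of size $\varepsilon$ everywhere can move the conditional distribution by $\varepsilon^j$ along a $j$-th derivative of the head. Errors of constant size on a set of probability $\varepsilon^p$ can move it by $\varepsilon^p$ towards any other member of the head. A direction enters the bound when the available movement exceeds $n^{-1/2}$.

### 3.1 The Classical Bounds

Suppose that $U$ is constant, and identify $Z$ with $H$. Let $S_k(\theta)$ be the closed span in $L^2(f(\cdot\mid\theta)\,d\mu)$ of the functions $\partial^jf(\cdot\mid\theta)/f(\cdot\mid\theta)$ with $1\le|j|\le k$. For $k=\infty$, use instead the functions $f(\cdot\mid\theta')/f(\cdot\mid\theta)-1$ with $\theta'\in\Theta$.

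Let $B_k(\theta)$ be the squared norm of the projection of $y-\eta(\theta)$ onto $S_k(\theta)$. Then $B_0=0$, and $B_1$ is the Cramér–Rao bound for estimating $\eta(\theta)$ from one observation. Likewise, $B_k$ is the Bhattacharyya bound of order $k$, and $B_\infty$ is the Barankin bound.

**Proposition 1.** *Under Assumption 1, if $U$ is constant, then*

$$V_k=V_0+\mathbb E\big[\mathrm{Var}(\alpha(X)\mid Z)\,B_k(Z)\big].$$

Together with (1), this gives (2).

**Corollary 1.** *Let Assumptions 1 and 2 hold with $U$ constant, a smooth bottleneck and $\kappa<1/2$.*

1. *If the event $\{\mathrm{Var}(\alpha(X)\mid Z)>0,\ \nabla\eta(Z)\ne0\}$ has positive probability, then $V_{k^*}>V_0$.*
2. *If the head is Bernoulli, Poisson or Gaussian with a fixed variance, and $\nabla\eta(Z)\neq0$ almost surely, then $V_{k^*}=V_{\rm full}$.*

The mean of the head is Lipschitz in $\theta$, so every $P\in\mathcal P_n$ satisfies $\|\mathbb E_P[Y\mid Z]-\gamma_P(X)\|_{L^2(P)}=O(n^{-\kappa})$. This is the quantity that Waagepetersen et al. (2026, Section 4.3) require to be $o(n^{-1/2})$. Part 1 shows that no slower polynomial rate suffices for the oracle variance.

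## 4. An Estimator that Attains the Bound

Let $\varphi=\xi-\Pi_k\xi$. We truncate this function and use it as a control variate:

$$\varphi_n=\varphi\,\mathbf 1\{|\varphi|\le\sqrt n\}-\mathbb E\big[\varphi\,\mathbf 1\{|\varphi|\le\sqrt n\}\mid X\big],$$

$$\hat\psi_k=\frac1n\sum_{i=1}^n\Big\{m(X_i,\gamma)+\alpha(X_i)(Y_i-\gamma(X_i))-\varphi_n(X_i,Y_i)\Big\}.$$

All functions here are computed from the fitted model $P_0$. Let $\hat V_k$ be the sample variance of the summands.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\ge k^*$. There are $C',c'>0$ such that*

$$\sup_{P\in\mathcal P_n}n\,\mathbb E_P\big[(\hat\psi_k-\psi(P))^2\big]\le V_k+C'n^{-c'}.$$

*These constants depend on $P_0$ only through $\Theta$, the bounds in Assumption 1 and the moment bounds for $e$. If $P_0$ is fixed and $V_k>0$, then, uniformly over $\mathcal P_n$, $\hat V_k\to V_k$ in probability and*

$$(\hat V_k/n)^{-1/2}\big(\hat\psi_k-\psi(P)\big)\xrightarrow{d}\mathcal N(0,1).$$

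Since the constants are uniform, the risk bound also applies conditionally on a training sample, provided that the fitted model obeys the same bounds. The choice $k=\infty$ is valid at every admissible trunk rate.

## 5. Outcome-denoised AutoDML for Trees

The estimator of Section 4 needs a fitted head and a fitted covariate distribution. For a finite bottleneck, both can be avoided.

Let $U$ be constant and let the bottleneck have $K$ values, which we call leaves. Fix a dictionary of bounded functions $\zeta:\mathbb R\to\mathbb R^J$.

**Algorithm 1 (Outcome-denoised AutoDML).**

1. On an independent training sample, compute $\hat\gamma$, $\hat\alpha$ and a partition $\hat h$ with $K$ leaves. Put $\hat Z_i=\hat h(X_i)$.
2. Let $\hat A$ be the $K\times J$ matrix whose row $l$ is the average of $\zeta(Y_i)^\top$ over $\{i:\hat Z_i=l\}$.
3. For each $l$, let $\hat\beta_l$ minimize $\sum_{i:\hat Z_i=l}(Y_i-\beta^\top\zeta(Y_i))^2$ subject to $\hat A\beta=0$.
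4. Put $\tilde Y_i=Y_i-\hat\beta_{\hat Z_i}^\top\zeta(Y_i)$ and return
$$\hat\psi=\frac1n\sum_{i=1}^n\Big\{m(X_i,\hat\gamma)+\hat\alpha(X_i)(\tilde Y_i-\hat\gamma(X_i))\Big\}.$$
5. With $\bar\alpha_l$ the average of $\hat\alpha(X_i)$ in leaf $l$, return the sample variance $\hat V$ of
$$m(X_i,\hat\gamma)+\hat\alpha(X_i)(\tilde Y_i-\hat\gamma(X_i))+\bar\alpha_{\hat Z_i}(Y_i-\tilde Y_i).$$

If a leaf is empty or a minimizer is not unique, set all $\hat\beta_l=0$.

Each learned leaf is a mixture of the true leaves. When the mixing matrix is invertible, a function of $Y$ has mean zero in all learned leaves exactly when it has mean zero in all true leaves. This is why no rate is needed for $\hat h$.

In the following, $o_{\mathcal P}$ denotes convergence in probability uniformly over a model $\mathcal P$.

**Assumption 3.** There are $c,C>0$ such that the following hold for all $P\in\mathcal P$.

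1. For some $h_P$ with values in $\{1,\dots,K\}$, $Y$ and $X$ are independent given $Z=h_P(X)$. Each leaf has probability at least $c$.
2. The norm of $M$ on $L^2(P_X)$, $|\alpha_P|$, $\mathbb E_P[m(X,\gamma_P)^4]$ and $\mathbb E_P[Y^4\mid X]$ are at most $C$. The oracle variance $V_0(P)$ is at least $c$.
3. Let $A$ have rows $\mathbb E_P[\zeta(Y)^\top\mid Z=l]$. The eigenvalues of $AA^\top$ and of each $\mathbb E_P[\zeta(Y)\zeta(Y)^\top\mid Z=l]$ are at least $c$.
4. We have $|\hat\alpha|\le C$. The $L^2(P_X)$ errors of $\hat\gamma$ and $\hat\alpha$ are $o_{\mathcal P}(1)$, and their product is $o_{\mathcal P}(n^{-1/2})$.
5. After relabeling the leaves, $P_X(\hat h\ne h_P)=o_{\mathcal P}(1)$.

**Theorem 3.** *Under Assumption 3, let*

$$B_\zeta(l)=\min_{\beta:A\beta=0}\mathrm{Var}_P\big(Y-\beta^\top\zeta(Y)\mid Z=l\big),$$

$$V_\zeta(P)=V_0(P)+\mathbb E_P\big[\mathrm{Var}_P(\alpha_P(X)\mid Z)\,B_\zeta(Z)\big].$$

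*Then $V_\zeta(P)\le V_{\rm full}(P)$ and $\hat V=V_\zeta(P)+o_{\mathcal P}(1)$. Uniformly over $\mathcal P$,*

$$(\hat V/n)^{-1/2}(\hat\psi-\psi(P))\xrightarrow{d}\mathcal N(0,1).$$

*Suppose in addition that $P$ satisfies Assumption 1. Along any increasing sequence of dictionaries whose joint span is dense in $L^2(P_Y)$, we have $V_\zeta(P)\downarrow V_\infty(P)$.*

## 6. Examples

In the first two examples, $U$ is constant and $V_0<V_{\rm full}$. We call $(V_{\rm full}-V_k)/(V_{\rm full}-V_0)$ the retained share of the gain.

**Example 1 (Log-normal outcomes).** Let $\log Y\mid X\sim\mathcal N(h_0(X),\sigma^2)$, with $\Theta$ an interval. The space $S_k(\theta)$ is spanned by the Hermite polynomials of degrees $1,\dots,k$ in $(\log y-\theta)/\sigma$. The Hermite expansion of the exponential gives

$$B_k(\theta)=\eta(\theta)^2\sum_{j=1}^k\frac{\sigma^{2j}}{j!},\qquad \mathrm{Var}(Y\mid Z=\theta)=\eta(\theta)^2(e^{\sigma^2}-1).$$

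Hence $V_0<V_1<V_2<\cdots$ and $V_\infty=V_{\rm full}$. For $\sigma=1$ and $p=\infty$, the retained share is about 42% for $\kappa\in(1/4,1/2)$, 13% for $\kappa\in(1/6,1/4)$ and 3% for $\kappa\in(1/8,1/6)$. For $p=2$, it falls from 42% to zero at $\kappa=1/4$. ∘

**Example 2 (Two leaves).** Let the leaves be Gaussian with a common variance and means $t$ standard deviations apart. Their $\chi^2$-divergence is $e^{t^2}-1$, so

$$B_\infty=\mathrm{Var}(Y\mid Z)\,\frac{t^2}{e^{t^2}-1}.$$

For $p=2$, the whole gain is retained when $\kappa>1/4$. For every $\kappa<1/4$, the retained share is $1-t^2/(e^{t^2}-1)$, which is about 93% at $t=2$. For a binary outcome with two different means, $B_\infty=\mathrm{Var}(Y\mid Z)$, and nothing is retained when $\kappa<1/4$. ∘

**Example 3 (Average treatment effect with a shared trunk).** Let $U$ and $Y$ be binary, let $\Theta$ be an interval, and let $m(x,\nu)=\nu(1,w)-\nu(0,w)$. Write $\eta_u=\eta(u,H)$, $\pi_u=P_0(U=u\mid W)$ and $v_u=\eta_u(1-\eta_u)/\pi_u$.

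Every element of $\mathcal R$ has the form $c_U(W)(Y-\eta_U)/\pi_U$, with squared norm $\mathbb E[c_0^2v_0+c_1^2v_1]$. The function $\xi$ corresponds to $(c_0,c_1)=(-1,1)$. By Lemma A.1, such an element is orthogonal to $\mathcal T_k$ exactly when two conditions hold:

- $\mathbb E[c_u\mid H]=0$ for $u=0,1$;
- $(c_0,c_1)$ is orthogonal to the first $k$ derivatives at $H$ of the curve $\theta\mapsto(\eta(0,\theta),\eta(1,\theta))$, or to all its chords if $k=\infty$.

Suppose that both slopes $\eta_0',\eta_1'$ are positive, that the curve is not a line segment, and that $\pi_1$ has a continuous distribution given $H$. Put $R_1=\eta_1'v_0+\eta_0'v_1$ and $R_2=\eta_1'^2v_0+\eta_0'^2v_1$. Minimizing over the admissible $(c_0,c_1)$ gives

$$V_{\rm full}-V_1=\mathbb E\left[\frac{(R_1-\bar R)^2}{R_2}\right],\qquad \bar R=\frac{\mathbb E[R_1/R_2\mid H]}{\mathbb E[1/R_2\mid H]}.$$

This is positive, since $R_1$ is a strictly convex function of $\pi_1$ given $H$. The two coefficients of $\xi-\Pi_0\xi$ are nonzero and have the same sign, so they are not orthogonal to the tangent and $V_0<V_1$. Finally, the chords span $\mathbb R^2$. Therefore

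$$V_0<V_1<V_\infty=V_{\rm full}.$$

For $p=2$, the three regimes give the whole gain, a part of it, and none of it. ∘

## 7. Discussion

A learned bottleneck does not have a single efficiency bound. Its value depends on the rate at which the trunk is learned, the norm in which that rate holds, and the geometry of the head. We close with the main limitations.

- **Structured trunks.** The lower bound allows every measurable trunk within the error budget. Further knowledge, such as smoothness or sparsity, may permit a smaller variance.
- **The other nuisance functions.** Theorem 2 needs product rates for the head and the covariate distribution. Theorem 3 replaces these by the usual AutoDML conditions, but only for trees with a known number of leaves.
- **The bottleneck assumption.** Our estimators rely on the bottleneck carrying the whole outcome distribution. If it carries only the mean, they can be biased.
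- **Critical and unknown rates.** At an excluded exponent, monotonicity of $\mathcal P_n$ places the risk between the values on either side. We have not determined it there, nor studied adaptation to an unknown rate.

## Appendix A. Proofs

We write $\|\cdot\|_{b|X}$ for the conditional $L^b$ norm given $X$, and similarly for other conditioning variables. The constant $C$ may change from line to line and may depend on $b$ and $k$. Orthogonal complements are taken in $\mathcal R$.

### A.1 Auxiliary Results

Taylor's formula with integral remainder, Minkowski's inequality and Assumption 1.4 give

$$\Big\|L_\theta-\sum_{|j|\le k}\frac{(\theta-H)^j}{j!}\,\partial^jL_H\Big\|_{b|X}\le C|\theta-H|^{k+1}. \tag{A1}$$

Here $\partial^jL_H$ is the derivative at $\theta=H$, and $\theta$ may depend on $W$. For a finite bottleneck, (A1) holds with $k=0$. The same bounds show that $\theta\mapsto L_\theta$ is Lipschitz in $\|\cdot\|_{b|X}$, and they justify differentiation under conditional expectations. In particular, $\mathcal S_k\subset\mathcal R$.

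**Lemma A.1.** *A function $\varphi\in\mathcal R$ belongs to $\mathcal T_k^\perp$ if and only if*

$$\mathbb E[\varphi\mid Z,Y]=0\qquad\text{and}\qquad \mathbb E[\varphi s\mid W]=0\quad\text{for all }s\in\mathcal S_k.$$

*If $\varphi\in\mathcal T_\infty^\perp$, then $\mathbb E[\varphi L_{h(W)}\mid W]=0$ for every trunk $h$. Moreover, $\mathcal T_k\subset\mathcal T_\infty$.*

*Proof.* The first claim restates orthogonality to the generators of $\mathcal T_k$.

Let $\varphi\in\mathcal T_\infty^\perp$. For almost every $w$, the map $\theta\mapsto\mathbb E[\varphi L_\theta\mid W=w]$ is continuous and vanishes on a countable dense set. It therefore vanishes on all of $\Theta$. Evaluating it at $h(w)$ gives the second claim. Differentiating it at $h_0(w)$ gives $\varphi\in\mathcal T_k^\perp$. ∎

**Lemma A.2.** *The function $\varphi=\xi-\Pi_k\xi$ satisfies $\|\varphi\|_{2|X}\le C$.*

*Proof.* Put $\chi=\Pi_k\xi$ and $\rho=\|\varphi\|_{2|W}$. Let $\omega=\pi(U\mid H)/\pi(U\mid W)$, where $\pi$ denotes the conditional probabilities of $U$. Then $c\le\omega\le1/c$. Since $Y$ and $X$ are independent given $Z$,

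$$\mathbb E[\omega\mid Z,Y]=1,\qquad \mathbb E[\omega F\mid W]=\mathbb E[F\mid H]\quad\text{for integrable }F=F(Z,Y). \tag{A2}$$

Let $a=a(W)\ge0$ be bounded, and put $G=\mathbb E[a\varphi\mid Z,Y]$. We claim that $a\varphi-\omega G\in\mathcal T_k^\perp$.

It belongs to $\mathcal R$, because $\mathbb E[G\mid X]=\mathbb E[a\varphi\mid Z]=0$. Its conditional mean given $(Z,Y)$ is $G-G=0$. For $s\in\mathcal S_k$, we have $\mathbb E[a\varphi s\mid W]=0$, and by (A2),

$$\mathbb E[\omega Gs\mid W]=\mathbb E[Gs\mid H]=\mathbb E[a\varphi s\mid H]=0 .$$

The claim now follows from Lemma A.1. Since $\chi\in\mathcal T_k$, we obtain

$$\mathbb E[a\varphi\chi]=\mathbb E[\omega G\chi]. \tag{A3}$$

If $a$ is a function of $H$, then $G=0$. Hence $\mathbb E[\varphi\chi\mid H]=0$, and so $\|\chi\|_{2|H}\le\|\xi\|_{2|H}\le C$.

For general $a$, (A2) gives $\|G\|_{2|W}\le C\|G\|_{2|H}$. Therefore

$$\|G\|_{2|H}^2=\mathbb E[a\varphi G\mid H]\le C\,\mathbb E[a\rho\mid H]\,\|G\|_{2|H}.$$

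It follows that the right side of (A3) is at most $C\,\mathbb E[a\rho]$ in absolute value. Using $\|\xi\|_{2|W}\le C$, we get

$$\mathbb E[a\rho^2]=\mathbb E[a\varphi\xi]-\mathbb E[a\varphi\chi]\le C_1\mathbb E[a\rho]$$

with $C_1$ independent of $a$. The choice $a=\mathbf 1\{\rho>C_1\}$ shows that $\rho\le C_1$ almost surely. Finally, $\|\varphi\|_{2|X}^2\le\rho^2/c$. ∎

The next lemma allows the trunk to be randomized. For a Markov kernel $\Lambda$ from $\mathbb R^d$ to $\Theta$, define $\bar P$ by

$$\frac{d\bar P}{dP_0}=(1+r(X))\int L_\theta\,(1+g(U,\theta,Y))\,\Lambda(W,d\theta). \tag{A4}$$

**Lemma A.3.** *Let $r$ and $g$ satisfy Definition 1. Suppose that one of the following holds:*

- *$\Lambda(w,\cdot)$ is supported within distance $\varepsilon$ of $h_0(w)$ for all $w$;*
- *$p<\infty$ and $\mathbb E\int|\theta-H|^p\Lambda(W,d\theta)<\varepsilon^p$.*

*Then, for every estimator $\tilde\psi$ and every bounded Lipschitz $\ell$,*

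$$\mathbb E_{\bar P}[\ell(\tilde\psi-\psi(\bar P))]\le\sup_{P\in\mathcal P_n}\mathbb E_P[\ell(\tilde\psi-\psi(P))].$$

*Proof.* Keep $n$ fixed. Since $W$ has no atoms, we can partition $\mathbb R^d$ into $N$ cells of $P_0$-probability $1/N$. Choose a measurable $T$ such that $T(w,\upsilon)$ has distribution $\Lambda(w,\cdot)$ when $\upsilon$ is uniform on $[0,1]$. Draw independent uniform variables $\upsilon_1,\dots,\upsilon_N$, and set $h(w)=T(w,\upsilon_i)$ on cell $i$. Let $P_h$ be given by (3).

With $\beta=M^*(1+r)$, we have $\psi(P_h)=\mathbb E[\beta(X)\gamma_{P_h}(X)]$. As a function of the $\upsilon_i$, this has mean $\psi(\bar P)$ and is a sum of independent contributions from the cells. The regression functions are uniformly bounded, so Cauchy–Schwarz on each cell bounds its variance by $C\|\beta\|_2^2/N$.

In the first case of the lemma, $P_h\in\mathcal P_n$ always. In the second, $\|h-h_0\|_p^p$ has mean below $\varepsilon^p$ and variance at most $C/N$. Thus $P_h\in\mathcal P_n$ with probability tending to one as $N\to\infty$.

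Now draw $h$, and then draw a sample from $P_h$. The covariates have the same distribution as under $\bar P$. With probability at least $1-n^2/N$, the $W_i$ fall in distinct cells. Given such covariates, the $h(W_i)$ are independent with distributions $\Lambda(W_i,\cdot)$. The distribution of the sample is therefore within $n^2/N$ of $\bar P^{\otimes n}$ in total variation.

Average the risk over $h$ and let $N\to\infty$. ∎

We also use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) in the following form. Suppose that for each $t\in\mathbb R$, under $\mathbb Q_{n,0}$,

$$\log\frac{d\mathbb Q_{n,t}}{d\mathbb Q_{n,0}}=tG_n-\tfrac12t^2I+o_P(1),\qquad G_n\xrightarrow{d}\mathcal N(0,I),\quad I>0.$$

Suppose also that $\sqrt n(\psi_{n,t}-\psi_{n,0})\to t\dot\psi$. Then, for $\ell$ as in Theorem 1 and any estimators,

$$\sup_{F\subset\mathbb R\text{ finite}}\ \liminf_n\ \max_{t\in F}\ \mathbb E_{\mathbb Q_{n,t}}\big[\ell(\sqrt n(\tilde\psi-\psi_{n,t}))\big]\ge\int\ell\,d\mathcal N(0,\dot\psi^2/I). \tag{A5}$$

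### A.2 Proofs for Section 3

**Proof of Theorem 1.** The upper bound follows from Theorem 2. The lower bound on the mean-square error follows from (4) with $\ell(x)=\min(x^2,T)$, letting $T\to\infty$. It remains to prove (4). Write $k=k^*$.

*Step 1: Scores.* Consider nonzero functions $s=s_X(X)+g_0(U,H,Y)+s_T$ of the following kind.

- The function $s_X$ is bounded and has mean zero.
- The function $g_0$ is bounded, Lipschitz in $\theta$, and has mean zero under every $f(\cdot\mid u,\theta)$.
- The function $s_T$ is a finite sum of terms $a(W)s'$, with $a$ bounded and $s'\in\mathcal S_k$. If $1\le k<\infty$, we require each $a$ to vanish outside the set $\Omega$ where $h_0$ is at distance at least $\varrho$ from the boundary of $\Theta$, for some $\varrho>0$.

These functions are dense in $L_0^2(P_{0,X})\oplus\mathcal T_k$, where $L^2_0$ denotes the mean-zero functions. For the head part, note that bounded Lipschitz functions are dense, and that centering them under $f(\cdot\mid u,\theta)$ preserves the Lipschitz property in $\theta$.

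Put $D=m(X,\gamma)-\psi(P_0)+\xi$. Its projection onto the space above has squared norm $V_k$. Hence

$$\sup_s\frac{(\mathbb E[Ds])^2}{\mathbb E[s^2]}=V_k. \tag{A6}$$

Fix one such $s$.

*Step 2: Randomized trunks.* We construct kernels $\Lambda_{n,t}=\Lambda_n+tn^{-1/2}\Sigma_n$ with the following properties, for each fixed $t$ and all large $n$:

- (i) $\Lambda_{n,t}$ is a Markov kernel that satisfies the condition of Lemma A.3;
- (ii) $\Lambda_n(w,\{h_0(w)\})\ge1/2$, and $\sup_w\int|\theta-h_0(w)|\,\Lambda_{n,t}(w,d\theta)\to0$;
- (iii) $\int L_\theta\,\Sigma_n(W,d\theta)\to s_T$ in $L^b(P_0)$ for every $b<\infty$.

Write $[\theta]$ for the unit mass at $\theta$. If $k=0$, take $\Lambda_n=[H]$ and $\Sigma_n=0$.

If $k=\infty$, write $s_T=\sum_{i=1}^{I_0}a_i(W)(L_{\theta_i}-1)$. Put

$$\Lambda_n=[H]+c_0\varepsilon^p\sum_i([\theta_i]-[H]),\qquad \Sigma_n=\sum_ia_i(W)([\theta_i]-[H]).$$

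Since $p\kappa<1/2$, we have $\sqrt n\,\varepsilon^p\to\infty$. The weights $c_0\varepsilon^p+ta_i/\sqrt n$ therefore lie in $[0,2c_0\varepsilon^p]$ for large $n$. Properties (i) and (ii) follow if $c_0>0$ is chosen with $2c_0I_0\,\mathrm{diam}(\Theta)^p<1$. Property (iii) holds with equality.

If $1\le k<\infty$, write $s_T=\sum_{1\le|j|\le k}a_j(W)\partial^jL_H$. Let $\Gamma=\{0,\dots,k\}^q$ and $\tau=\varepsilon/(k\sqrt q)$. The monomials of degree at most $k$ are linearly independent on $\Gamma$. So there are numbers $c_{j,v}$ with

$$\sum_{v\in\Gamma}c_{j,v}v^i=j!\,\mathbf 1\{i=j\}\qquad\text{for all }|i|\le k.$$

Outside $\Omega$, take $\Lambda_n=[H]$ and $\Sigma_n=0$. On $\Omega$, take

$$\Lambda_n=\frac12[H]+\frac1{2|\Gamma|}\sum_{v\in\Gamma}[H+\tau v],\qquad \Sigma_n=\sum_ja_j(W)\,\tau^{-|j|}\sum_{v\in\Gamma}c_{j,v}[H+\tau v].$$

For large $n$, all support points lie in $\Theta$ and within $\varepsilon$ of $H$. The case $i=0$ shows that $\Sigma_n$ has total mass zero. Since $k\kappa<1/2$, we have $n^{-1/2}\tau^{-k}\to0$, so the weights of $\Lambda_{n,t}$ are eventually nonnegative. This gives (i) and (ii). By (A1),

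$$\Big\|\tau^{-|j|}\sum_vc_{j,v}L_{H+\tau v}-\partial^jL_H\Big\|_{b|X}\le C\tau^{k+1-|j|}\quad\text{on }\Omega,$$

which gives (iii).

*Step 3: Local asymptotic normality.* Let $\bar P_{n,t}$ be given by (A4) with $r=ts_X/\sqrt n$, $g=tg_0/\sqrt n$ and $\Lambda=\Lambda_{n,t}$. Since $\lambda<1/2$, these $r$ and $g$ satisfy Definition 1 for large $n$.

Let $Q_{n,t}$ be the integral in (A4). Then

$$\sqrt n(Q_{n,t}-Q_{n,0})=t\int L_\theta\,\Sigma_n(W,d\theta)+t\int L_\theta\,g_0(U,\theta,Y)\,\Lambda_{n,t}(W,d\theta).$$

By (ii), we have $Q_{n,0}\ge1/2$. By (ii), (iii) and (A1), in every $L^b(P_0)$,

$$Q_{n,0}\to1,\qquad \sqrt n(Q_{n,t}-Q_{n,0})\to t(s-s_X). \tag{A7}$$

It follows that $R_{n,t}=\sqrt n(d\bar P_{n,t}/d\bar P_{n,0}-1)$ converges to $ts$ in every $L^b(P_0)$.

Under $\bar P_{n,0}$, the variable $R_{n,t}$ has mean zero. By (A7) and Cauchy–Schwarz, its second moment tends to $t^2\mathbb E[s^2]$, its third absolute moment is bounded, and the second moment of $R_{n,t}-tR_{n,1}$ tends to zero. Expanding the logarithm gives

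$$\sum_{i=1}^n\log\Big(1+\frac{R_{n,t}(X_i,Y_i)}{\sqrt n}\Big)=\frac t{\sqrt n}\sum_{i=1}^nR_{n,1}(X_i,Y_i)-\frac{t^2}2\mathbb E[s^2]+o_P(1).$$

By Lyapunov's theorem, the normalized sum converges to $\mathcal N(0,\mathbb E[s^2])$.

*Step 4: The parameter.* The regression function of $\bar P_{n,t}$ is $\gamma_{n,t}=\mathbb E[YQ_{n,t}\mid X]$. By (A7), in $L^2(P_{0,X})$,

$$\gamma_{n,0}\to\gamma,\qquad \sqrt n(\gamma_{n,t}-\gamma_{n,0})\to t\,\mathbb E[Y(s-s_X)\mid X].$$

Since $\psi(\bar P_{n,t})=\mathbb E[(1+ts_X/\sqrt n)\,m(X,\gamma_{n,t})]$ and $M$ is bounded,

$$\sqrt n\big(\psi(\bar P_{n,t})-\psi(\bar P_{n,0})\big)\to t\,\mathbb E[s_Xm(X,\gamma)]+t\,\mathbb E[\alpha(X)Y(s-s_X)]=t\,\mathbb E[Ds].$$

Apply (A5) to $\mathbb Q_{n,t}=\bar P_{n,t}^{\otimes n}$. By Lemma A.3, for large $n$ each risk in (A5) is at most the supremum over $\mathcal P_n$. Taking the supremum over $s$ and using (A6) proves (4). ∎

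**Proof of Proposition 1.** Let $b_\theta$ be the projection of $y-\eta(\theta)$ onto $S_k(\theta)$. It can be chosen jointly measurable, since it is a limit of projections onto finitely many generators. Decompose

$$\xi=\alpha_h(Y-\gamma)+(\alpha-\alpha_h)\,b_Z(Y)+(\alpha-\alpha_h)\big(Y-\gamma-b_Z(Y)\big).$$

The last term satisfies both conditions of Lemma A.1, so it lies in $\mathcal T_k^\perp$. The first term lies in $\mathcal T_0$.

For any $\varphi\in\mathcal T_k^\perp$, the function $\varphi(x,\cdot)$ is orthogonal to $S_k(h_0(x))$ for almost every $x$. The middle term is therefore orthogonal to $\mathcal T_k^\perp$, so it lies in $\mathcal T_k$.

Thus $\Pi_k\xi$ is the sum of the first two terms. By conditional independence, these are orthogonal, and the second has squared norm $\mathbb E[\mathrm{Var}(\alpha\mid Z)B_k(Z)]$. ∎

**Proof of Corollary 1.** Since $\kappa<1/2$, we have $k^*\ge1$. The covariance between $Y$ and the score vector is $\nabla\eta(\theta)$. Hence $B_1(\theta)>0$ whenever $\nabla\eta(\theta)\ne0$.

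For the three heads in part 2, the score vector is a positive multiple of $(y-\eta(\theta))\nabla\eta(\theta)$. Hence $B_1(\theta)=\mathrm{Var}(Y\mid Z=\theta)$ whenever $\nabla\eta(\theta)\neq0$. Both claims follow from Proposition 1. ∎

### A.3 Proofs for Section 4

**Proof of Theorem 2.** Let $P\in\mathcal P_n$. Write $\Delta=|h(W)-H|$, $g_h=g(U,h(W),Y)$, $g_H=g(U,H,Y)$ and $Q=L_{h(W)}(1+g_h)$. Then $\|\Delta\|_2\le\varepsilon$. By (A1) and Hölder's inequality,

$$\|Q-1\|_{b|X}\le C(\Delta+\delta). \tag{A8}$$

Fix $b\ge4$ with $1/b<\min(\kappa,\lambda)$, and let $b'$ be its conjugate exponent.

*Bias of the AutoDML term.* Let $\nu=\gamma_P-\gamma=\mathbb E[Y(Q-1)\mid X]$. By (A8), $\|\nu\|_2\le C(\varepsilon+\delta)$. Since $\mathbb E[\alpha\nu-M\nu]=0$,

$$\big|\mathbb E_P[m(X,\gamma)+\xi]-\psi(P)\big|=\big|\mathbb E[r(\alpha\nu-M\nu)]\big|\le C\delta(\varepsilon+\delta).$$

*Bias of the control variate.* Since $\varphi\in\mathcal R$, we have $\mathbb E_P[\varphi]=\mathbb E[(1+r)\varphi(Q-1)]$. By Lemma A.2 and (A8), the part containing $r$ is at most $C\delta(\varepsilon+\delta)$ in absolute value. For the other part, write

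$$Q-1=(L_{h(W)}-1)+g_H+\big\{(L_{h(W)}-1)g_h+g_h-g_H\big\}.$$

The term $g_H$ lies in $\mathcal T_0$ and is orthogonal to $\varphi$. The term in braces has $L^2$ norm at most $C\delta\varepsilon$. It remains to bound $|\mathbb E[\varphi(L_{h(W)}-1)]|$.

- If $k=\infty$, it is zero by Lemma A.1.
- If $k<\infty$ and the bottleneck is smooth, the Taylor terms of orders $1,\dots,k$ are orthogonal to $\varphi$. By (A1) and Lemma A.2, the remainder contributes at most $C\,\mathbb E[\Delta^{k+1}]\le C\varepsilon^{\min(p,k+1)}$.
- If $k=0$ and the bottleneck is finite, it is at most $C\,P_0(\Delta>0)\le C\varepsilon^p$. For $p=\infty$, it vanishes for large $n$.

In the last two cases, $k\ge k^*$ implies $p\kappa>1/2$. In the smooth case, it also implies $(k+1)\kappa>1/2$.

*Bias from truncation.* The function $\varphi-\varphi_n$ is the conditionally centered version of $\varphi\mathbf 1\{|\varphi|>\sqrt n\}$. By Lemma A.2,

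$$\|\varphi-\varphi_n\|_{b'|X}\le2\big(n^{(b'-2)/2}\|\varphi\|_{2|X}^2\big)^{1/b'}\le Cn^{-1/2+1/b}. \tag{A9}$$

With (A8), this gives $|\mathbb E_P[\varphi-\varphi_n]|\le Cn^{-1/2+1/b}(\varepsilon+\delta)$.

By Assumption 2 and the choice of $b$, the total bias is at most $Cn^{-1/2-c'}$ for some $c'>0$.

*Variance.* Put $D_n=m(X,\gamma)-\psi(P_0)+\xi-\varphi_n$. We have $\|\varphi_n\|_2\le\|\varphi\|_2$. Also, (A9) with $b=4$ gives $|\mathbb E[\xi(\varphi-\varphi_n)]|\le Cn^{-1/4}$. Hence

$$\mathbb E[D_n^2]\le\mathrm{Var}(m(X,\gamma))+\|\xi-\varphi\|_2^2+Cn^{-1/4}=V_k+Cn^{-1/4}.$$

Lemma A.2 and $|\varphi_n|\le2\sqrt n$ imply

$$\mathbb E[D_n^2\mid X]\le C(1+m(X,\gamma)^2),\qquad \|D_n^2\|_{b'|X}\le C(n^{1/b}+m(X,\gamma)^2).$$

Now $|dP/dP_0-1|\le|r|+\frac32|Q-1|$. Using (A8), Cauchy–Schwarz and the fourth moment of $m(X,\gamma)$, we obtain

$$\mathbb E\big[D_n^2\,|dP/dP_0-1|\big]\le Cn^{1/b}(\varepsilon+\delta). \tag{A10}$$

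Since $n\,\mathrm{Var}_P(\hat\psi_k)\le\mathbb E_P[D_n^2]$, the risk bound follows.

*Limit distribution.* For fixed $P_0$, the sequence $D_n$ converges in $L^2(P_0)$ to a mean-zero function with second moment $V_k$. Take any sequence $P_n\in\mathcal P_n$. By (A10), $D_n^2$ is uniformly integrable under $P_n$, with $\mathbb E_{P_n}[D_n^2]\to V_k$ and $\mathbb E_{P_n}[D_n]\to0$.

Lindeberg's theorem and the bias bound give $\sqrt n(\hat\psi_k-\psi(P_n))\to\mathcal N(0,V_k)$ in distribution. The weak law for uniformly integrable arrays gives $\hat V_k\to V_k$. The sequence $P_n$ was arbitrary, so both limits are uniform. ∎

### A.4 Proofs for Section 5

**Proof of Theorem 3.** We argue along an arbitrary sequence in $\mathcal P$ and suppress $P$ from the notation. We condition on the training sample, label the leaves as in Assumption 3.5, and write $\mathbb P_n$ for the sample mean. Let $A_l=\mathbb E[\zeta(Y)\mid Z=l]$, and let $\beta_l$ attain the minimum defining $B_\zeta(l)$.

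*Step 1: The AutoDML term.* The difference between $m(X,\hat\gamma)+\hat\alpha(Y-\hat\gamma)$ and $m(X,\gamma)+\xi$ has mean $-\mathbb E[(\hat\alpha-\alpha)(\hat\gamma-\gamma)]$ and second moment $o_P(1)$. Therefore

$$\mathbb P_n[m(X,\hat\gamma)+\hat\alpha(Y-\hat\gamma)]=\mathbb P_n[m(X,\gamma)+\xi]+o_P(n^{-1/2}).$$

*Step 2: The coefficients.* The averages of $\zeta$, $\zeta\zeta^\top$ and $Y\zeta$ in learned leaf $l$ differ by $o_P(1)$ from their expectations in true leaf $l$. On the set $A\beta=0$, minimizing the population squared error in a leaf is the same as minimizing the variance. By Assumption 3.3, the constrained least squares solution is bounded and uniformly continuous in these moments near their true values. So $\hat\beta_l-\beta_l=o_P(1)$.

Let $\hat G_{lj}$ be the fraction of the observations in learned leaf $l$ that belong to true leaf $j$. Then $\hat G$ converges to the identity matrix. Since $\mathbb E[\zeta(Y)\mid X]=A_Z$,

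$$\hat A=\hat GA+O_P(n^{-1/2}).$$

Multiplying by $\hat\beta_l$ and using $\hat A\hat\beta_l=0$ gives

$$A\hat\beta_l=O_P(n^{-1/2}). \tag{A11}$$

*Step 3: The correction.* The function $\hat\beta_l^\top\zeta$ has sample mean zero in learned leaf $l$, so we may subtract the constant $\alpha_h(l)$ from $\hat\alpha$ there. With $\hat a_l=\mathbf 1\{\hat Z=l\}(\hat\alpha-\alpha_h(l))$, this gives

$$\mathbb P_n[\hat\alpha(Y-\tilde Y)]=\sum_l\hat\beta_l^\top\mathbb P_n\big[\hat a_l(\zeta(Y)-A_Z)\big]+\sum_{l,j}(A\hat\beta_l)_j\,\mathbb P_n\big[\hat a_l\mathbf 1\{Z=j\}\big].$$

The function $\hat a_l$ differs by $o_P(1)$ in $L^2$ from $a_l=\mathbf 1\{Z=l\}(\alpha-\alpha_h(l))$. Also, $\mathbb E[a_l\mathbf 1\{Z=j\}]=0$ for every $j$. By (A11), the second sum is $o_P(n^{-1/2})$.

In the first sum, $\zeta(Y)-A_Z$ is bounded and has mean zero given $X$. We may therefore replace $\hat a_l$ by $a_l$, and then $\hat\beta_l$ by $\beta_l$, at a cost of $o_P(n^{-1/2})$. Since $A\beta_l=0$, we conclude that

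$$\hat\psi-\psi=\mathbb P_n\Big[m(X,\gamma)-\psi+\alpha_h(Y-\gamma)+(\alpha-\alpha_h)\big(Y-\gamma-\beta_Z^\top\zeta(Y)\big)\Big]+o_P(n^{-1/2}).$$

*Step 4: Inference.* By conditional independence, the function in brackets has mean zero and variance $V_\zeta\ge c$. Its fourth moment is bounded, so Lyapunov's theorem applies.

The quantities in Step 5 of Algorithm 1 equal

$$m(X,\hat\gamma)+\hat\alpha(Y-\hat\gamma)-(\hat\alpha-\bar\alpha_{\hat Z})\,\hat\beta_{\hat Z}^\top\zeta(Y).$$

We have $\bar\alpha_l-\alpha_h(l)=o_P(1)$. By Steps 1 and 2, these quantities differ from $\psi$ plus the function in brackets by $o_P(1)$ in empirical $L^2$ norm. Hence $\hat V=V_\zeta+o_P(1)$. The choice $\beta=0$ shows that $V_\zeta\le V_{\rm full}$.

*Step 5: Growing dictionaries.* Let $F_l$ be the outcome distribution in leaf $l$. Under Assumption 1, the functions in $L^2(F_l)$ with mean zero in every leaf form a closed subspace $\mathcal N_l$ of finite codimension. Its orthogonal complement is spanned by the constants and $S_\infty(l)$. Thus $B_\infty(l)$ is the squared distance from $y-\eta(l)$ to $\mathcal N_l$.

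A dense linear subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence $B_\zeta(l)\downarrow B_\infty(l)$, and Proposition 1 gives $V_\zeta\downarrow V_\infty$. ∎

## References

Aradillas Fernandez, A., Chernozhukov, V., Cinelli, C., Klaassen, S., Newey, W., Spindler, M., Teichert-Kluge, J., and Vijaykumar, S. (2026). Pragmatic DML with AI-learned representations. arXiv:2610.01935.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Barankin, E. W. (1949). Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20.

Benkeser, D., Cai, W., and van der Laan, M. J. (2020). A nonparametric super-efficient estimator of the average treatment effect. *Statistical Science*, 35.

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8.

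Bonhomme, S. (2012). Functional differencing. *Econometrica*, 80.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv:2412.10304.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica*, 60.

Chernozhukov, V., Newey, W. K., and Singh, R. (2022). Automatic debiased machine learning of causal and structural effects. *Econometrica*, 90.

Christgau, A. M., Lundborg, A. R., and Hansen, N. R. (2025). Efficient adjustment for complex covariates: Gaining efficiency with DOPE. arXiv:2402.12980.

Escanciano, J. C., and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Farrell, M. H., Liang, T., and Misra, S. (2020). Deep learning for individual heterogeneity. arXiv:2010.14694.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

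Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: The impact of noise on structure-agnostic estimation. *Advances in Neural Information Processing Systems*.

Jin, J., and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Lindsay, B. G. (1983). Efficiency of the conditional score in a mixture setting. *Annals of Statistics*, 11.

Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *International Conference on Machine Learning*.

Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ritov, Y., and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics*, 18.

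Robins, J. M., and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16.

van der Laan, L., Carone, M., Luedtke, A., and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, revised 2026.

van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Waagepetersen, A., Risom, A., Hansen, N. R., and Lundborg, A. R. (2026). Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.

Waterman, R. P., and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83.
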